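# Domain Generalization under Log-Linear Shift: The Marginal Determines All but O(r) Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

In domain generalization (DG), a classifier is needed for a new domain of which only the feature marginal is observed. Marginal transfer learning attains the best risk possible with this information. That risk can be far above the Bayes risk of the domain, and known conditions for closing the gap are tied to particular models of shift. We study domains that lie in an arbitrary $r$-dimensional exponential family, whose sufficient statistics are unknown and merely measurable. For binary labels, we prove that at most $3^r$ members with an atomless posterior can share a marginal. For $K$ classes the corresponding bound is $(K(K+1)/2)^r$, and no bound below $K^{\lfloor r/2\rfloor}$ is possible. The result holds for every marginal and requires no anchor points, conditional independence or genericity.

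We then determine when the gap is exactly zero. For binary labels and meta-distributions that charge no hyperplane, the only obstruction is a finite group of relabelings. We also prove a stability inequality that is uniform over bounded families, and use it to analyze an algorithm that learns the family from the training domains. In the absence of relabelings, $r+1$ training domains suffice for Bayes consistency on almost every new domain, and $r$ do not. The proofs rest on the Ax–Schanuel theorem.

## 1 Introduction

Domain generalization (DG) asks a learner to use labeled samples from several domains to classify data from a further domain, for which no labels are supplied. Blanchard et al. (2011, 2021) model the domains as independent draws from a meta-distribution $\mu$, and let the predictor depend on the feature marginal $P_X$ of the test domain. Their kernel method converges to the best risk attainable by such predictors. This is in general larger than the expected Bayes risk of the test domain. The difference, which we call the *gap*, vanishes if the posterior is a function of the marginal (Blanchard et al., 2021, Lemma 9). They ask which meta-distributions have a small gap, and whether assumptions of the kind used in domain adaptation (DA) can remove it.

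Many such assumptions have a common form: the log-densities of the domains lie in a finite-dimensional affine space. Examples are label shift, reweighting of finitely many groups, exponential tilting, and latent Gaussian classes observed through a fixed injective map. In the existing theory, identifiability is proved separately for each model or is added as a hypothesis. A DG learner does not know the model and cannot check such a hypothesis. Counting parameters does not help either, since a one-parameter family of logistic posteriors over a fixed marginal is invisible in unlabeled data.

We show that a log-linear shift cannot hide in this way. If the posterior varies with the features in a nondegenerate manner, the marginal determines the domain up to a finite list. The length of the list is bounded in terms of the dimension $r$ and the number of classes alone.

This work establishes:

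1. A bound on the list that is exponential in $r$, with exponential lower bounds (Theorem 3).
2. A necessary and sufficient condition for the gap to vanish, which also covers meta-distributions concentrated on curves (Theorem 7 and Corollary 8).
3. A stability inequality whose constants are uniform over bounded families (Theorem 9).
4. An algorithm that does not know the family, and the exact number of training domains needed for Bayes consistency (Theorems 10 and 11).

## 2 Motivating Application: Patient Variation in Flow Cytometry

In the gating problem of Blanchard et al. (2021), a domain is a patient, $X$ is a vector of measurements on one cell, and $Y$ is the cell type. An expert assigns labels after inspecting the unlabeled cells of the patient. One would like to know why this is possible.

Suppose that patients differ through $r$ biological or technical factors, each of which multiplies the abundance of cells in state $(x,y)$ by its own profile. The patients then form an exponential family. If the cell populations were Gaussian, classical mixture theory would recover them from the marginal. In general, however, their shapes and the profiles are unknown, and a single factor may act on several populations at once. The factors may also be dependent, so that actual patients occupy a set of parameters of measure zero. A statement about almost every parameter then says nothing about them. The results below allow for all of this.

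## 3 Formal Setting and General Results

Let $\mathcal X$ be a Polish space with a Borel probability measure $\rho$, and let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$. In binary examples we sometimes write the labels as $\pm1$. A *domain* is a law $P$ on $\mathcal X\times\mathcal Y$ with a positive density $p(x,y)$ relative to $\rho$ and counting measure. Its marginal density is $p_X$, and its posterior is the vector $\eta_P(x)=(p(x,y)/p_X(x))_y\in\mathbb R^K$. We write $\|P-Q\|$ for the $L^1$ distance between densities and $|\cdot|$ for the Euclidean norm.

### 3.1 Data Generation Model

We use the two-stage model of Blanchard et al. (2021). Training domains $P^{(1)},\dots,P^{(N)}$ and a test domain $P^T$ are drawn independently from $\mu$, and observations are i.i.d. within each domain.

**Assumption 1 (LL).** *There are measurable maps $b:\mathcal X\times\mathcal Y\to\mathbb R$ and $\phi:\mathcal X\times\mathcal Y\to\mathbb R^r$ such that $\mu$ is concentrated on the family of laws $P_\theta$ with densities*
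$$
p_\theta(x,y)=\exp\big(b(x,y)+\theta\cdot\phi(x,y)-a(\theta)\big),\qquad\theta\in\Theta. \tag{1}
$$
*Here $a(\theta)$ is the normalizing constant and $\Theta$ is the convex set on which it is finite.*

After reducing $r$ if necessary, $\Theta$ has nonempty interior and $\theta\mapsto P_\theta$ is injective. We assume this, take $r\ge1$, and regard $\mu$ as a law on $\Theta$.

**Definition 2.** *A domain $P$ is* diffuse *if $P_X(u\cdot\eta_P(X)=0)=0$ for every nonzero $u\in\mathbb R^K$. Its* concentration function *is*
$$
\omega_P(t)=\sup_{|u|=1}P_X\big(|u\cdot\eta_P(X)|\le t\big).
$$

For $K=2$, a domain is diffuse exactly when the random variable $P(Y=1\mid X)$ has no atoms. In general, it is diffuse when its class-conditional densities are linearly independent on every set of positive measure.

### 3.2 Risks and the Gap

For a loss $\ell$, let $\mathcal R^*(P)$ be the Bayes risk of $P$. With $P\sim\mu$ and $(X,Y)\sim P$, the gap is
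$$
\inf_f\mathbb E\,\ell\big(f(P_X,X),Y\big)-\mathbb E\,\mathcal R^*(P).
$$
Blanchard et al. (2021) also propose a semi-supervised variant, in which $f$ sees $m$ labeled points $Z_1,\dots,Z_m$ of the test domain. For the logarithmic loss, the gap is then the conditional mutual information
$$
\Delta_m=I(Y;\theta\mid P_X,X,Z_1,\dots,Z_m).
$$
The case $m=0$ is DG.

### 3.3 The Number of Domains with a Given Marginal

Throughout the paper, put
$$
M=\binom{K+1}{2}^{r}.
$$

**Theorem 3 (Bounded ambiguity).** *In any family (1), at most $M$ diffuse members have the same marginal. For binary labels, $M=3^r$.*

The proof is in Appendix A.3. Its outline is as follows. Finitely many members with a common marginal force the values of $(b,\phi)$ into an analytic set. We can differentiate along curves in that set, although $b$ and $\phi$ are only measurable. This turns equality of marginals into polynomial equations in $\theta$, whose solutions form at most $M$ irreducible components. The Ax–Schanuel theorem then shows that each component contains at most one of the given members.

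**Remark 4 (Sharpness).** For $K=2$, take $x=(j,z)$ uniform on $\{1,\dots,r\}\times[0,1]$ and $p_\theta(x,y)\propto e^{y\theta_jz}$. The $2^r$ members with $\theta\in\{\pm1\}^r$ are diffuse and share a marginal.

For general $K$, take $j\le\lfloor r/2\rfloor$, $z$ in the unit disc, and $p_\theta(x,y)\propto\exp(\theta_j\cdot O^yz)$. Here each $\theta_j\in\mathbb R^2$, and $O$ is the rotation by $2\pi/K$. Members with all $\theta_j\ne0$ are diffuse, because a nontrivial combination of distinct exponentials vanishes only on a null set. Rotating any $\theta_j$ by a power of $O$ preserves the marginal, which gives $K^{\lfloor r/2\rfloor}$ members. Since $M\le K^{2r}$, the largest possible ambiguity is $K^{\Theta(r)}$ for $r\ge2$.

For $r=1$ and $K=2$, the value $3$ is attained. Let $\rho$ be uniform on $[1/3,2/3]$ and take
$$
p_\theta(x,1)\propto x\Big(1+\tfrac12\sqrt{\tfrac{1-x}{x}}\Big)^{\theta},\qquad
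p_\theta(x,2)\propto(1-x)\Big(1-\tfrac12\sqrt{\tfrac{x}{1-x}}\Big)^{\theta}.
$$
At $\theta=0,1,2$ the two expressions sum to $1$, $1$ and $5/4$. These three diffuse domains have the uniform marginal, and they do not differ by a switching of labels.

**Remark 5 (Role of the hypotheses).** If $X$ and $Y$ are independent and only the class prior varies, a continuum of members share a marginal, so diffuseness cannot be dropped. Nor can finiteness of $\mathcal Y$, as the Gaussian laws $X\sim N(0,1)$, $Y\mid X\sim N(\beta X,1)$ show. Finally, the logistic example of Section 1 is a continuum of diffuse domains with one marginal. By Theorem 3, it lies in no family (1).

The theorem bounds the total value of labels from the test domain.

**Corollary 6.** *Assume **(LL)** and that $\mu$-almost every domain is diffuse. Then*
$$
\sum_{m=0}^\infty\Delta_m\le H(\theta\mid P_X)\le r\log\binom{K+1}{2}.
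$$

**Proof.** Given $P_X$ and $Z_1,\dots,Z_m$, the next feature vector is independent of $\theta$. Hence $\Delta_m=I(Z_{m+1};\theta\mid P_X,Z_1,\dots,Z_m)$. By the chain rule, the first $n$ terms sum to $I(Z_1,\dots,Z_n;\theta\mid P_X)$. By Theorem 3, the conditional law of $\theta$ given $P_X$ is carried by at most $M$ points, so this is at most $H(\theta\mid P_X)\le\log M$. ∎

For each fixed domain, labels also resolve the ambiguity exponentially fast. Maximum likelihood over the list errs with probability at most $M\beta^m$, where $\beta<1$ is the largest Hellinger affinity between two members of the list. The exponential value of labels, found by Castelli and Cover (1995) for identifiable mixtures, therefore holds at every diffuse member of every family (1).

### 3.4 When the Gap Vanishes

A *relabeling* is a measurable map $x\mapsto\sigma_x$ into the permutations of $\mathcal Y$. It sends $P$ to the domain $\sigma P$ with density $p(x,\sigma_x(y))$, which has the same marginal. Let $G$ be the set of maps of $\Theta$ induced by relabelings that send the whole family into itself. It is closed under composition and its elements have finite order, so it is a group.

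**Theorem 7 (Only relabelings are invisible).** *Suppose that one of the following holds:*

*(a) $K=2$ and some member of the family is diffuse;*

*(b) for all $y\ne y'$, the random vector $\phi(X,y)-\phi(X,y')$, with $X\sim\rho$, has no atoms.*

*Then $G$ is a finite group of affine maps. For every $\theta\in\Theta$ outside a finite union of affine hyperplanes, the members with the same marginal as $P_\theta$ are exactly the $P_{g\theta}$ with $g\in G$.*

The proof is in Appendix A.4. Call $\mu$ *regular* if it gives zero mass to every affine hyperplane of $\mathbb R^r$. This is much weaker than having a density. For example, let $\theta$ be an analytic function of latent variables that have a density on a connected open set. Then $\mu$ is regular once the family is restricted to the affine hull of its support.

**Corollary 8 (Characterization of zero gap).** *Assume **(LL)**, condition (a) or (b), and that $\mu$ is regular. The following are equivalent:*

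*(i) $\Delta_0=0$;*

*(ii) $P$ is almost surely a function of $P_X$;*

*(iii) for every $g\in G$ other than the identity, $\mu$ and its image under $g$ are mutually singular.*

**Proof.** If $\Delta_0=0$, then almost surely $\eta_P(x)=\mathbb E[\eta_P(x)\mid P_X]$ for almost all $x$, which gives (ii). The converse is immediate.

Under (ii), the map $\theta\mapsto(P_\theta)_X$ is injective on a Borel set $E$ with $\mu(E)=1$. The fixed points of $g\ne\mathrm{id}$ lie in a hyperplane and so form a null set. Every other $\theta\in E$ has $g\theta\notin E$. Thus $\mu(g^{-1}E)=0$, which is (iii).

Under (iii), choose a Borel set $E$ with $\mu(E)=1$ and $\mu(g^{-1}E)=0$ for all $g\ne\mathrm{id}$. Remove from $E$ these sets $g^{-1}E$ and the hyperplanes of Theorem 7. The remainder has full measure, and the marginal map is injective on it. Its inverse is measurable by the Lusin–Souslin theorem. ∎

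Under (ii), the gap vanishes for the other losses as well (Blanchard et al., 2021, Lemma 9). Under the conditions of their consistency theorem, their kernel method then attains the expected Bayes risk of the test domain without being told the family.

As an illustration close to their rotating ellipses, let $p(x,y)\propto\exp(y(x_1\cos\beta+x_2\sin\beta))$ on the unit disc, with $\beta$ uniform on an interval. Here $r=2$, $\mu$ is regular although it lives on a circle, and $G=\{\pm\mathrm{id}\}$. The gap is zero exactly when the interval has length at most $\pi$.

## 4 Related Work

### 4.1 Log-Linear Shift vs. Specific Models in Domain Adaptation

Zhang et al. (2013) identify label shift and location-scale shift under linear independence assumptions. Maity et al. (2023) study class-wise exponential tilts with a given statistic. They exhibit label switching as an obstruction and prove identifiability from anchor sets, on which only one class has positive density. Cheng et al. (2025) replace anchors by an exclusion restriction and a rank condition. Chen et al. (2022) and Tasche (2023) give related conditions for sparse joint shift, and Choi (2026) likewise treats identification as a separate requirement on a tilt model.

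These works give uniqueness under additional structure. Theorem 3 instead bounds the ambiguity in all families, including those with class-specific statistics and shared parameters. We know of no earlier bound of this generality.

### 4.2 Log-Linear Shift vs. Identifiability of Mixtures

The classical criterion for mixtures is linear independence of all admissible components (Yakowitz and Spragins, 1968). It fails in the last example of Remark 4. Allman et al. (2009) prove generic identifiability from conditional independence, which we do not assume.

The closest mathematical precedent is the count of solutions to unit equations in function fields by Evertse and Zannier (2008). We borrow from that line of work the device of treating exponents as complex unknowns and applying Bézout's inequality to a Wronskian. The number $\binom{K+1}2$ also appears there. In our setting no function field is given and the exponents range over a continuum. Cell decomposition and the theorem of Ax (1971) handle these two differences.

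### 4.3 Prior Work on Domain Generalization

Zhu et al. (2025) compare the Bayes risks under no, partial and full information about the domain, in terms of margins and of the disagreement between the corresponding Bayes rules. Our question is which structure forces the marginal to carry full information. Rosenfeld et al. (2021) and Dwork et al. (2025) count the domains needed to learn one classifier for all domains, whereas our benchmark is each domain's own Bayes classifier. That $r+1$ environments span an $r$-dimensional exponential family is familiar from nonlinear independent component analysis (Khemakhem et al., 2020).

## 5 Learning Algorithm

The algorithm matches marginals, as in Maity et al. (2023), but it takes the family from the training domains. We impose the following quantitative condition.

**(Bounded)** Assumption **(LL)** holds with $|b|\le B$ and $|\phi|\le B$. For $\mu$-almost every $\theta$, we have $|\theta|\le B$ and $\omega_{P_\theta}(t)\le At^\gamma$ for all $t>0$, where $A,\gamma>0$.

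The learner knows $\rho,r,K,B,A,\gamma$, but not $b$ or $\phi$. It receives a number $\delta\in(0,1]$, estimates $\hat p_1,\dots,\hat p_N$ of the training densities, and an estimate $\hat q$ of the test marginal density. Each estimate has $L^1$ error at most $\delta$. For Hölder densities on a cube, for instance, standard estimators achieve this with high probability, with $\delta$ polynomially small in the sample sizes.

Put $B_1=B+B^2+\log K$. The true densities take values in $[e^{-2B_1},e^{2B_1}]$. We clip each $\hat p_i$ to this interval, which does not increase its error.

For an integer $R\ge1$, let $\mathcal A_R$ be the set of $\alpha\in[-R,R]^N$ that sum to one and have at most $r+1$ nonzero entries. Define $\hat P_\alpha$ by
$$
\hat p_\alpha(x,y)\propto\prod_{i=1}^N\hat p_i(x,y)^{\alpha_i}.
$$
Call $\alpha$ *admissible* if its entries are multiples of $1/\lceil1/\delta\rceil$ and
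$$
\|(\hat p_\alpha)_X-\hat q\|\le\sqrt\delta,\qquad
\omega_{\hat P_\alpha}(t)\le A(2t)^\gamma+3\sqrt\delta/t\quad\text{for all }t>0.
$$

The algorithm has three steps.

1. Find the smallest $R\le1/\delta$ for which $\mathcal A_R$ has an admissible element. If there is none, return an arbitrary domain.
2. Among the $\hat P_\alpha$ with admissible $\alpha\in\mathcal A_R$, select one. Repeatedly add the one farthest from those already selected, until $M$ are selected or none remain.
3. Return the selected domains and their classifiers $x\mapsto\arg\max_y\hat p_\alpha(x,y)$.

By the usual plug-in inequality, the classifier of $\hat P$ has excess 0/1 risk at most $\|\hat P-P^T\|$ on the test domain.

## 6 Learning Theoretic Study

### 6.1 Stability Uniformly over Families

Since marginals are only estimated, we need an approximate form of Theorem 3.

**Theorem 9 (Uniform stability).** *There are $C<\infty$ and $c\in(0,1/2]$, depending only on $(r,K,B)$, with the following property. Consider any family (1) with $|b|,|\phi|\le B$, and members $P_0,\dots,P_M$ with parameters of norm at most $B$. If their marginals are pairwise within $\delta\in(0,1]$, then*
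$$
\min_{i\ne j}\|P_i-P_j\|\le C\Big(\delta^c+\max_i\omega_{P_i}(\delta^c)\Big).
$$

The proof is in Appendix A.5. Diffuseness is not assumed, so the inequality also applies to discrete features.

We will also use the fact that, for any domains $P,Q$ and any $t>0$,
$$
\omega_P(t)\le\omega_Q(2t)+3\|P-Q\|/t. \tag{2}
$$
This is trivial for $t>1$. For $t\le1$, note that $\int\|\eta_P-\eta_Q\|_1\,dP_X\le2\|P-Q\|$. Markov's inequality then lets us replace $\eta_P$ by $\eta_Q$ and $t$ by $2t$ at a cost of $2\|P-Q\|/t$. Replacing $P_X$ by $Q_X$ costs at most $\|P-Q\|$.

### 6.2 Role of the Number of Training Domains

**Theorem 10 (Learning an unknown family).** *Assume **(Bounded)**.*

*(i) With probability at least $1-(r+1)/(N+1)$ over the domains, for all estimates of accuracy $\delta$, the returned list contains a $\hat P$ with $\|\hat P-P^T\|\le C\delta^{c}$. The constants $C,c>0$ depend only on $(r,K,B,A,\gamma)$.*

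*(ii) Suppose also that $\mu$ is regular, that $G$ is trivial, and that $K=2$ or condition (b) holds. If $N\ge r+1$, then almost surely every returned domain converges to $P^T$ as $\delta\to0$. In particular, the risk of every returned classifier converges to the Bayes risk of the test domain.*

**Proof.** Let $\theta_1,\dots,\theta_N,\theta^T$ be the parameters, and put $\theta(\alpha)=\sum_i\alpha_i\theta_i$. With exact inputs, $\hat P_\alpha$ would equal $P_{\theta(\alpha)}$. A product of at most $r+1$ bounded powers is Lipschitz and bounded away from zero on the clipping range. Hence
$$
\|\hat P_\alpha-P_{\theta(\alpha)}\|\le C_R\,\delta\qquad(\alpha\in\mathcal A_R), \tag{3}
$$
where $C_R$ depends only on $(r,K,B,R)$.

Suppose that $\theta^T=\theta(\alpha^*)$ with $\alpha^*\in\mathcal A_R$. Round each entry of $\alpha^*$ up or down to the grid, preserving the sum. This gives $\tilde\alpha\in\mathcal A_R$ with $\|\hat P_{\tilde\alpha}-P^T\|\le C'_R\delta$. By (2), $\tilde\alpha$ is admissible once $(C'_R+1)\delta\le\sqrt\delta$.

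(i) We use a barycentric spanner (Awerbuch and Kleinberg, 2004). Among the $N+1$ parameters, choose the vertices of a simplex of maximal volume in their affine hull, breaking ties uniformly at random. There are at most $r+1$ vertices. By Cramer's rule, every parameter has barycentric coordinates in $[-1,1]$. By exchangeability, the test index is chosen with probability at most $(r+1)/(N+1)$.

Otherwise $\theta^T=\theta(\alpha^*)$ for some $\alpha^*\in\mathcal A_1$. We may assume that $\delta$ is below a constant, since the claim is trivial otherwise. Then $\tilde\alpha$ is admissible and the algorithm uses $R=1$.

By (2) and (3), the members $P_{\theta(\alpha)}$ with admissible $\alpha\in\mathcal A_1$ have marginals pairwise within $C\sqrt\delta$. Their concentration functions are at most $A(4t)^\gamma+C\sqrt\delta/t$. Apply Theorem 9 with $(r+1)B$ and $C\sqrt\delta$ in place of $B$ and $\delta$. It shows that among any $M+1$ admissible candidates, two are within $C\delta^{c'}$, for some $c'>0$.

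If $\hat P_{\tilde\alpha}$ is at distance $d>0$ from the returned list, the selection rule implies that it and the $M$ returned domains are pairwise at distance at least $d$. Hence $d\le C\delta^{c'}$.

(ii) By regularity, almost surely $\theta_1,\dots,\theta_{r+1}$ are affinely independent and $\theta^T$ avoids the hyperplanes of Theorem 7. Thus $\theta^T=\theta(\alpha^*)$ with $\alpha^*\in\mathcal A_{R^*}$ for a finite $R^*$, and no other member has the marginal of $P^T$. For small $\delta$, the algorithm stops at some $R\le R^*$. The parameters $\theta(\alpha)$ of the returned domains therefore stay in a compact set, and by (3) their marginals converge to $P^T_X$. By continuity, their only limit point is $\theta^T$. A last use of (3) finishes the proof. ∎

The proof uses only that the inputs are close to members of the family. Part (i) thus tolerates misspecification: an $L^1$ perturbation of each domain can be absorbed into $\delta$.

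**Theorem 11 ($r$ domains do not suffice).** *Let $K=2$ and $r\ge1$. There are $B,A,\varepsilon>0$ and a collection of regular meta-distributions, each with trivial $G$ and satisfying **(Bounded)** with $\gamma=1$, such that the following holds. Every learner that is given $r$ training domains and the test marginal exactly has expected excess 0/1 risk at least $\varepsilon$ under some member of the collection.*

**Proof.** Let $\rho$ be uniform on $[-1,1]^{r+1}$, and let $Q_v$ have density proportional to $e^{y\,v\cdot x}$. Let $U$ be an $(r+1)\times(r+1)$ matrix with singular values in $(1/2,2)$. Define $\mu_U$ as the law of $Q_{U\xi}$, with $\xi$ uniform on the probability simplex of $\mathbb R^{r+1}$.

This law is regular in the $r$-dimensional family $\{Q_{U\xi}:\sum_i\xi_i=1\}$. The marginal of $Q_v$ is proportional to $\cosh(v\cdot x)$ and determines $\pm v$. The family contains at most one of these two, so $G$ is trivial. Under $\mu_U$, the norm $|v|$ is bounded above and below, so the posterior has a bounded density. This gives **(Bounded)** with constants depending only on $r$.

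Now draw $U$ uniformly from the set of such matrices. The $r$ training vectors and the test vector are the columns of $U\Xi$, where $\Xi$ has independent columns distributed as $\xi$. Let $\mathcal O$ be the set of matrices with singular values in $(3/4,4/3)$. The event $\Xi\in\mathcal O$ has positive probability. If $V,\Xi\in\mathcal O$, then $V\Xi^{-1}$ has singular values in $(1/2,2)$. Hence $U\Xi$ has a density bounded below on $\mathcal O$.

Negating the last column preserves $\mathcal O$, Lebesgue measure and the learner's input, and it swaps the test labels. The risks of any classifier on $Q_v$ and $Q_{-v}$ sum to one, while their Bayes risks are bounded away from $1/2$ for $3/4\le|v|\le4/3$. The excess risk averaged over $U$ is therefore bounded below. ∎

## 7 Discussion

For diffuse domains in a finite-dimensional log-linear family, the marginal leaves a bounded amount of information undetermined. For binary labels and regular meta-distributions, what remains is only a relabeling. The number of training domains can then stay fixed, whereas universal consistency requires it to grow.

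The results have limitations. The constants in Theorem 9 are not explicit and may deteriorate quickly with $r$. The algorithm is an exhaustive search, and we have not evaluated it on data. For $K\ge3$, Theorem 7 needs condition (b), although Theorems 3, 9 and 10(i) do not. It also remains open where between $2^r$ and $3^r$ the largest binary ambiguity lies.

## Appendix A. Proofs

### A.1 Results Used

**(T1)** (Ax, 1971.) If $v_1,\dots,v_n\in\mathbb C[[s]]$ are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(v_1,\dots,v_n,e^{v_1},\dots,e^{v_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.

**(T2)** (Bézout's inequality; Heintz and Schnorr, 1980.) The common zero set in $\mathbb C^r$ of any collection of polynomials of degree at most $D\ge1$ has at most $D^r$ irreducible components.

**(T3)** (Analytic cell decomposition; van den Dries and Miller, 1994.) Call a subset of $\mathbb R^n$ definable if it is first-order definable from real constants, $+$, $\times$, $<$ and $\exp$. Every definable set is a finite disjoint union of *cells*. These are definable analytic submanifolds, each analytically diffeomorphic to some $\mathbb R^k$. In a definable family of sets, the number of cells can be bounded independently of the parameter.

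**(T4)** (Łojasiewicz's inequality; Bierstone and Milman, 1988, Theorem 6.4.) Let $F_1,F_2\ge0$ be continuous subanalytic functions on a compact subanalytic set. If $F_2$ vanishes wherever $F_1$ does, then $F_2^\kappa\le CF_1$ for some $C,\kappa\ge1$. This applies to functions built from analytic ones by sums, absolute values and minima.

By polynomial interpolation in $\mathbb R^k$, any finite subset of a cell lies on an analytic curve from $\mathbb R$ into that cell. We also recall that analytic functions on $\mathbb R$ are linearly dependent exactly when their Wronskian vanishes identically.

The *profile* of $x$ is $w(x)=(b(x,y),\phi(x,y))_y\in(\mathbb R^{1+r})^K$. For any $w=(b_y,\phi_y)_y$ in this space, put
$$
L_y(\theta,w)=b_y+\theta\cdot\phi_y,\qquad S(\theta,w)=\sum_ye^{L_y(\theta,w)},\qquad
\eta(\theta,w)=\Big(\frac{e^{L_y(\theta,w)}}{S(\theta,w)}\Big)_y.
$$

### A.2 Linear Relations among Exponentials

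A finite family of functions is a *circuit* if it is linearly dependent and all its proper subfamilies are independent. Write $D_j(v)=e^{-v}(e^v)^{(j)}$. This is a polynomial of degree $j$ in $v',\dots,v^{(j)}$.

**Lemma 12.** *Let $V$ be a finite-dimensional complex space of analytic functions $\mathbb R\to\mathbb C$ containing the constants, and let $k\ge2$. There is an additive group $\Gamma$ with $\mathbb C\subseteq\Gamma\subseteq V$ and $\Gamma/\mathbb C$ countable such that, for all $v_1,\dots,v_l\in V$ with $l\le k$:*

*(i) if $e^{v_1},\dots,e^{v_l}$ is a circuit, all differences $v_i-v_j$ lie in $\Gamma$;*

*(ii) if $\sum_ic_ie^{v_i}=0$ with constants $c_i$, the subsum over the $v_i$ in any one coset of $\Gamma$ is zero.*

**Proof.** Identify functions with their Taylor series at $0$. Let $\mathbb F\subseteq\mathbb C((s))$ be the field generated over $\mathbb C$ by a basis of $V$ and its derivatives up to order $k$. It has finite transcendence degree. Put $\Gamma=\{v\in V:e^v\in\mathbb F\}$. By (T1), $\Gamma/\mathbb C$ spans a finite-dimensional space over $\mathbb Q$, so it is countable.

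For (i), put $u_i=v_i-v_l$. Then $\sum_{i<l}c_ie^{u_i}=1$ with nonzero constants $c_i$, and the $e^{u_i}$, $i<l$, are independent. Differentiation gives
$$
\sum_{i<l}D_j(u_i)\,c_ie^{u_i}=\mathbf 1_{\{j=0\}},\qquad0\le j\le l-2.
$$
The matrix $(D_j(u_i))$ has entries in $\mathbb F$. It is invertible because the Wronskian of the $e^{u_i}$ is nonzero. Hence $e^{u_i}\in\mathbb F$ for all $i$.

Every linear relation is a sum of relations supported on circuits. By (i), each circuit lies within one coset, which gives (ii). ∎

### A.3 Proof of Theorem 3

Given $\theta_0,\dots,\theta_M\in\mathbb R^r$ and $a_0,\dots,a_M\in\mathbb R$, define
$$
W=\{w:e^{-a_i}S(\theta_i,w)=e^{-a_0}S(\theta_0,w)\text{ for all }i\}. \tag{4}
$$
Call a cell $\mathcal C\subseteq W$ *spanning* if, for every $i$, the vectors $\eta(\theta_i,w)$ with $w\in\mathcal C$ span $\mathbb R^K$.

**Proposition 13.** *For any finite collection of spanning cells, there are $i\ne i'$ such that $\eta(\theta_i,\cdot)=\eta(\theta_{i'},\cdot)$ on all of them.*

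**Proof.** *Step 1: curves.* In each cell, choose a finite set of points on which $\eta(\theta_i,\cdot)$ spans $\mathbb R^K$ for every $i$. For each pair of indices whose posteriors differ somewhere on the cell, add a point where they differ. Pass an analytic curve $w(s)$ in the cell through these points. It suffices to find one pair whose posteriors agree along all these curves.

For a given curve and $\theta\in\mathbb C^r$, put
$$
v_y^\theta(s)=L_y(\theta,w(s))-\log S(\theta_0,w(s)).
$$
These functions depend affinely on $\theta$. They lie in a fixed finite-dimensional space $V$, which we take to contain the constants. By (4),
$$
\sum_ye^{v_y^{\theta_i}}=e^{a_i-a_0}. \tag{5}
$$
The $K$ summands are linearly independent by the choice of the curve. Therefore the family
$$
1,\ e^{v_1^\theta},\ \dots,\ e^{v_K^\theta} \tag{6}
$$
is a circuit whenever $\theta$ is one of the $\theta_i$.

*Step 2: counting components.* The family (6) is dependent exactly when
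$$
\det\big(D_j(v_y^\theta)(s)\big)_{1\le j,y\le K}=0\quad\text{for all }s.
$$
For fixed $s$, the determinant is a polynomial in $\theta$ of degree at most $1+\dots+K=\binom{K+1}2$. Impose these equations for all the curves together. Their solution set in $\mathbb C^r$ contains $\theta_0,\dots,\theta_M$. By (T2), it has at most $M$ irreducible components. So one component $\mathcal V$ contains $\theta_i$ and $\theta_{i'}$ for some $i\ne i'$.

*Step 3: rigidity on a component.* Fix one of the curves. By the Wronskian criterion, independence of a subfamily of (6) is a Zariski-open condition on $\theta$. Hence the set $\mathcal U$ of $\theta\in\mathcal V$ for which (6) is a circuit is Zariski-open in $\mathcal V$. It contains $\theta_i$ and $\theta_{i'}$. As a nonempty Zariski-open subset of an irreducible complex variety, $\mathcal U$ is connected in the Euclidean topology.

By Lemma 12(i), $v_y^\theta\in\Gamma$ for all $\theta\in\mathcal U$. The class of $v_y^\theta$ in $V/\mathbb C$ is thus a continuous function on $\mathcal U$ with countably many values, so it is constant. It follows that $e^{v_y^{\theta_{i'}}}=c_ye^{v_y^{\theta_i}}$ with constants $c_y$. Comparing (5) for $i$ and $i'$ and using independence, we find $c_y=e^{a_{i'}-a_i}$ for every $y$. The two posteriors therefore agree along this curve. The pair $(i,i')$ does not depend on the curve, which proves the claim. ∎

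To prove Theorem 3, let $P_{\theta_0},\dots,P_{\theta_M}$ be diffuse members with one marginal, and put $a_i=a(\theta_i)$. Then $w(x)\in W$ for almost all $x$. Decompose $W$ into cells by (T3). By diffuseness, each cell that contains $w(X)$ with positive probability is spanning. By Proposition 13, two of the members have the same posterior almost everywhere. Since they also have the same marginal, they coincide. ∎

### A.4 Proof of Theorem 7

Let $\Sigma$ be the support of the law of $w(X)$, and define
$$
\mathcal Z=\{(\theta,\tilde\theta,h)\in\mathbb R^{2r+1}:S(\theta,w)=e^hS(\tilde\theta,w)\text{ for all }w\in\Sigma\}.
$$
If $P_\theta$ and $P_{\tilde\theta}$ have the same marginal, then $(\theta,\tilde\theta,a(\theta)-a(\tilde\theta))\in\mathcal Z$, by continuity in $w$.

*Step 1: $\mathcal Z$ is a finite union of cells.* We show this for $\mathcal Z\cap\mathcal C$, for every cell $\mathcal C$, by induction on $\dim\mathcal C$. If all the defining equations hold on $\mathcal C$, there is nothing to prove. Otherwise one of them fails somewhere on $\mathcal C$. Its solution set in $\mathcal C$ is definable and, by the identity theorem, has empty interior in $\mathcal C$. It is therefore a finite, possibly empty, union of cells of smaller dimension, to which the induction hypothesis applies.

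For each cell of $\mathcal Z$ whose projection to the $\theta$ coordinates lies in a hyperplane, record one such hyperplane. Now fix any other cell $\mathcal C$ of $\mathcal Z$. Choose an analytic curve $(\theta(s),\tilde\theta(s),h(s))$ in $\mathcal C$ with the same affine hull as $\mathcal C$. Let $V$ be spanned by its coordinates and the constants, and take $\Gamma$ from Lemma 12 with $k=2K$. For $w\in\Sigma$, put
$$
v_y(s)=L_y(\theta(s),w),\qquad\tilde v_y(s)=h(s)+L_y(\tilde\theta(s),w).
$$
Then
$$
\sum_ye^{v_y}=\sum_ye^{\tilde v_y}. \tag{7}
$$
We claim that, for almost every $x$, the $\tilde v_y$ associated with $w=w(x)$ are a permutation of the $v_y$.

*Step 2: distinct cosets.* By Lemma 12(ii), the identity (7) holds separately on each coset of $\Gamma$. All terms are positive, so every coset that occurs does so on both sides. If $v_1,\dots,v_K$ lie in distinct cosets, each of these contains exactly one $\tilde v_y$, and the claim holds at $w$.

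Otherwise $v_y-v_{y'}\in\Gamma$ for some $y\ne y'$. The map that sends $\tau\in\mathbb R^r$ to the class of $\theta(\cdot)\cdot\tau$ in $V/\mathbb C$ is injective, because $\theta(\cdot)$ lies in no hyperplane. Hence $\phi_y-\phi_{y'}$ belongs to a fixed countable set. Under (b) this has probability zero, and the claim is proved.

*Step 3: one coset, under (a).* Now $K=2$, and in the remaining case all four exponents lie in one coset. Both $\tau=\phi_1-\phi_2$ and the class of $\tilde v_2-v_2$ in $V/\mathbb C$ range over countable sets. It suffices to treat a set $E\subseteq\mathcal X$ of positive measure on which both are fixed.

Let $f$ be a real representative of that class. Put $g=e^{\theta(\cdot)\cdot\tau}$, $\tilde g=e^{\tilde\theta(\cdot)\cdot\tau}$ and $\lambda(x)=e^{b(x,1)-b(x,2)}$. Dividing (7) by $e^{v_2}$ gives
$$
1+\lambda(x)g=c(x)\,e^f\big(1+\lambda(x)\tilde g\big)\qquad(x\in E), \tag{8}
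$$
where $c(x)>0$ does not depend on $s$. On $E$, the posterior odds of the diffuse member are a constant multiple of $\lambda$. So $\lambda$ takes at least three values there.

If $\tau=0$, then $g=\tilde g=1$. If $\tau\ne0$, then $1$ and $g$ are independent, and (8) at two values of $\lambda$ shows that $e^f$ and $e^f\tilde g$ lie in their span. Consider the linear map of this plane with $1\mapsto e^f$ and $g\mapsto e^f\tilde g$. By (8), it has three pairwise nonproportional eigenvectors $1+\lambda g$, so it is scalar. Thus $\tilde g=g$ in both cases. Then (8) gives $c(x)e^f=1$, that is, $\tilde v_2=v_2$, and hence also $\tilde v_1=v_1$. This proves the claim.

*Step 4: conclusion.* Choosing the first valid permutation in a fixed order gives a relabeling $\sigma$ such that, for almost all $x$ and all $y$,
$$
h+L_y(\tilde\theta,w(x))=L_{\sigma_x(y)}(\theta,w(x)) \tag{9}
$$
along the curve. These equations are affine in $(\theta,\tilde\theta,h)$, so they hold on the affine hull of $\mathcal C$. That hull projects onto all $\theta\in\mathbb R^r$. Since relabeling preserves integrals, $\sigma$ sends the whole family into itself.

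If $\theta$ avoids the recorded hyperplanes and $P_{\tilde\theta}$ has the same marginal, the corresponding point of $\mathcal Z$ lies in one of these finitely many cells. By (9), $P_{\tilde\theta}=\sigma P_\theta$ for the relabeling of that cell. Conversely, every element of $G$ preserves marginals.

Finally, the map from $\theta$ to $\log p_\theta$ modulo constants is affine and injective, and relabelings act linearly on functions. So every $g\in G$ is affine. At each point of $\Theta$ outside the recorded hyperplanes, $g$ agrees with one of the finitely many affine maps just constructed. Since $\Theta$ has interior, $g$ equals one of them. Hence $G$ is finite. ∎

### A.5 Proof of Theorem 9

Constants denoted by $C$ depend only on $(r,K,B)$.

*Step 1: an inequality for finite configurations.* By (T3), there is $J=J(r,K)$ such that every set (4) is a union of at most $J$ cells. Put $n_0=J(K-1)+1$. A *configuration* consists of $(\theta_i,a_i)_{0\le i\le M}$ together with $n_0$ profiles $w_{\pi,1},\dots,w_{\pi,n_0}$ for each pair $\pi=\{i,i'\}$ of distinct indices. We restrict to the compact set on which $|\theta_i|\le B$, $|a_i|\le B+B^2+\log K$, and all profiles satisfy $|b_y|,|\phi_y|\le B$. Define
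$$
F_1=\sum_{\pi,l}\sum_{j=0}^M\big|e^{-a_j}S(\theta_j,w_{\pi,l})-e^{-a_0}S(\theta_0,w_{\pi,l})\big|.
$$
Let $F_2$ be the minimum of the following numbers:

- the distances $\|\eta(\theta_i,w_{\pi,l})-\eta(\theta_{i'},w_{\pi,l})\|_1$, over all $\pi=\{i,i'\}$ and $l$;
- the absolute determinants of the vectors $\eta(\theta_j,\cdot)$ at $K$ profiles with distinct indices $(\pi,l)$, over all $j$ and all such choices.

Suppose that $F_1=0$ and $F_2>0$. All the profiles then lie in $W$, and every cell that contains at least $K$ of them is spanning. By Proposition 13, some pair $\pi$ has equal posteriors on all these cells. The other cells together contain at most $J(K-1)<n_0$ profiles. Hence the posteriors of $\pi$ agree at some $w_{\pi,l}$, contradicting $F_2>0$. By (T4), it follows that
$$
F_2^\kappa\le CF_1, \tag{10}
$$
with $\kappa\ge1$ depending only on $(r,K,B)$.

*Step 2: sampling a configuration.* Let $\theta_i$ be the parameter of $P_i$ and put $a_i=a(\theta_i)$. All marginal densities lie between $1/C$ and $C$. Put
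$$
\varepsilon=\min_{i\ne i'}\|P_i-P_{i'}\|,\qquad c=\frac1{2K\kappa},\qquad t=\delta^c,\qquad\omega=\max_i\omega_{P_i}(t).
$$
We may assume $\varepsilon\ge2\delta$. For each pair $\pi=\{i,i'\}$,
$$
\int\|\eta_{P_i}-\eta_{P_{i'}}\|_1\,d(P_i)_X\ge\varepsilon-\delta\ge\varepsilon/2.
$$
The integrand is at most $2$. So the set $E_\pi$ on which it is at least $\varepsilon/4$ has $\rho(E_\pi)\ge\varepsilon/C$.

Draw the points $X_{\pi,l}$ independently from $\rho(\cdot\mid E_\pi)$, and set $w_{\pi,l}=w(X_{\pi,l})$. Each point has density at most $C/\varepsilon$ with respect to $\rho$, and hence with respect to each marginal. In particular, $\mathbb EF_1\le C\delta/\varepsilon$.

Consider one of the determinants in $F_2$, and reveal its columns one at a time. Given the earlier columns, choose a unit vector $u$ orthogonal to them. The next column $\eta$ is at distance at least $|u\cdot\eta|$ from their span, and $|u\cdot\eta|\le t$ has conditional probability at most $C\omega/\varepsilon$. By a union bound, all the determinants are at least $t^K$ in absolute value, except with probability $C\omega/\varepsilon$.

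If this bound exceeds $1/2$, then $\varepsilon\le C\omega$ and we are done. Otherwise, by Markov's inequality, some outcome has both $F_1\le C\delta/\varepsilon$ and $F_2\ge\min(\varepsilon/4,t^K)$. Then (10) gives
$$
\min(\varepsilon/4,t^K)^\kappa\le C\delta/\varepsilon.
$$
Thus either $\varepsilon\le C\delta^{1/(\kappa+1)}$ or $\varepsilon\le C\delta t^{-K\kappa}=C\delta^{1/2}$. Both bounds are at most $C\delta^c$. ∎
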